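\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Pb}{\bar{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Capacity-Distortion-Cost Theorem for Joint
Sensing and Communication over Finite Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a message over a memoryless channel with independent
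and identically distributed (i.i.d.) states that are known to the receiver,
and it estimates these states from strictly causal generalized feedback.
For finite alphabets, Ahmadipour, Kobayashi, Wigger, and Caire determined
the supremum of the reliable rates under constraints on the expected
distortion and the expected input cost. We give a short, self-contained
proof of their theorem. The proof attaches a single object to each code,
its average input distribution. The cost of the code and its best
distortion are exact linear functions of this distribution. The converse
then comes from one application of Jensen's inequality, and achievability
from Markov's inequality, the weak law of large numbers, and the variance of
a binomial variable. No typical sets, chain rules, or properties of the
tradeoff function are needed. All feasible constraints are handled
together, including the minimum distortion, and the same argument covers
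imperfect state information at the receiver.
\end{abstract}

\section{Introduction}

A radio that transmits data also illuminates its surroundings, and the echo
can be used to learn about them. When one waveform serves both purposes, the
designer needs to know how much rate must be given up for a prescribed
sensing accuracy. Kobayashi, Caire, and Kramer \cite{KCK} posed this
question for a memoryless channel with i.i.d.\ states, with the echo modeled
as generalized feedback. The answer, in the form given by Ahmadipour,
Kobayashi, Wigger, and Caire \cite[Theorem~1]{AKWC}, is that for finite
alphabets the best rate is the maximum of $I(X;Y\mid S)$ over the input
distributions that meet two linear constraints, one for the input cost and
one for the distortion.

The proofs in \cite{KCK,AKWC} have several stages. A Markov chain identifies
the optimal estimator. The converse combines Fano's inequality and the chain
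rule with a lemma on the concavity and monotonicity of the tradeoff
function. Achievability rests on joint typicality and the packing lemma, and
the distortion is analyzed by conditioning on correct decoding. The input
distribution is chosen for a reduced distortion $\D/(1+\epsilon)$, which is
infeasible when $\D$ is positive and already minimal. The passage to one
codebook that meets all the constraints together is not detailed.

Other treatments are available. The result can be read as a capacity with
two costs \cite{Torch}, a view that goes back to Zhang, Vedantam, and Mitra
\cite{ZVM} for estimation at the receiver. This shortens the statement, but
it moves the work into a coding theorem with two costs and feedback. Such
costs are commonly enforced by conditioning the codeword distribution on the
constraints \cite[Sec.~7.3]{Gallager}. Nikbakht \emph{et al.} \cite{NWSP}
study finite blocklengths, without an input cost, using hypothesis testing
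and the Berry--Esseen theorem. Chen \emph{et al.} \cite{COSL} apply
information-spectrum methods to general channels whose feedback is used only
by the estimator.

In this paper we prove the full theorem by following one quantity, the input
distribution $\Pb$ of a code averaged over time, messages, and channel
randomness. The constraints involve the encoder only through $\Pb$. For the
converse, we compare the channel with the output distribution induced by
$\Pb$, which gives a single-letter bound at once. For achievability, we
observe that $\Pb$ is the empirical distribution of the \emph{whole}
codebook. Its mean-square deviation from the target can be added to the
error probability, and one codebook that makes this sum small meets every
constraint in the limit. Individual codewords never have to be controlled.
Table~\ref{tab} lists the resulting savings.

The tools are classical, and our contribution is the route through them. The
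optimal estimator and its cost are those of \cite{KCK,AKWC}. The empirical
distribution of a code was studied by Shamai and Verd\'u \cite{SV}. The
comparison with an auxiliary channel is the idea of the meta-converse
\cite{PPV}, which is applied with feedback in, e.g., \cite{WSA}. Our use of
Jensen's inequality is the Donsker--Varadhan argument (see \cite{PW}), and
the bound it yields could also be obtained from Fano's inequality, the chain
rule, and concavity. Bounding the decoding error by Markov's inequality is
the method of Lomnitz and Feder \cite{LF}, and the resulting bound is a
standard relaxation of the random-coding union bound \cite{PPV}. Selecting a
codebook for several vanishing criteria is the idea of the selection lemma
in \cite{BB}. We prove everything that we use from these sources.

\begin{table}[t]
\caption{Steps of the proof}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
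\begin{tabular}{|p{2.9cm}|p{6.3cm}|p{6.3cm}|}
\hline
Step & In \cite{KCK,AKWC} & Here\\
\hline\hline
Optimal estimator & Markov chain for the state given all inputs and feedback
& Termwise minimization of one sum\\
\hline
Rate bound & Fano's inequality, chain rule, a second Markov chain, concavity
and monotonicity of the tradeoff & Jensen's inequality and a convergent
subsequence\\
\hline
Decoding error & Joint typicality, packing lemma & Markov's inequality, weak
law of large numbers\\
\hline
Achieved distortion & Conditioning on correct decoding, typical averages,
back-off to $\D/(1+\epsilon)$ & No further step, by the equality case of
Lemma~\ref{lem:est}\\
\hline
A single codebook & Not detailed & One binomial variance\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
All statements below concern one receiver and finite alphabets.
\begin{enumerate}
\item Lemmas~\ref{lem:est} and~\ref{lem:rate} bound the distortion and the
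rate of an arbitrary feedback code, at every blocklength, in terms of its
average input distribution.
\item Theorem~\ref{thm:main}, which is \cite[Theorem~1]{AKWC}, is proved
from first principles. The proof has no slack parameter in the constraints,
and it treats the boundary of the feasible set like any other point.
\item Remark~\ref{rem:csi} obtains the version with imperfect state
information by renaming one variable.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:single} describes the model, states the theorem, and gives
an example. Section~\ref{sec:concl} concludes. Lemma~\ref{lem:rate} is
proved where it is stated, and the other two proofs are in the appendices.

\subsection{Notation}
Capital letters denote random variables and lowercase letters their values,
with $x^n=(x_1,\ldots,x_n)$. For a probability mass function (pmf) $P$ and a
function $f$ on $\Xc$, we write $\ip{P}{f}:=\sum_x P(x)f(x)$. The $n$-fold
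products of a pmf $Q$ and of a channel $K$ are $Q^n$ and $K^n$. The symbol
$\ind\{\cdot\}$ is an indicator, $\|\cdot\|$ is the Euclidean norm, and
logarithms are binary.

\section{A Single Receiver}\label{sec:single}

\subsection{System Model}
We use the model of \cite[Sec.~II]{AKWC}. The input, state, output,
feedback, and reconstruction alphabets $\Xc,\Sc,\Yc,\Zc,\hat\Sc$ are finite.
We are given a state pmf $P_S$, a channel $P_{YZ|XS}$, a distortion function
$d\colon\Sc\times\hat\Sc\to[0,\infty)$, and a cost function
$b\colon\Xc\to[0,\infty)$. For $\R\ge0$, a $(2^{n\R},n)$ code has four
parts:
\begin{enumerate}
\item a finite message set $\Wc$ with $M:=|\Wc|\ge2^{n\R}$;
\item encoders $\phi_i\colon\Wc\times\Zc^{i-1}\to\Xc$, for $i=1,\ldots,n$;
\item a decoder $g\colon\Sc^n\times\Yc^n\to\Wc$;
\item an estimator $h\colon\Xc^n\times\Zc^n\to\hat\Sc^n$.
\end{enumerate}
The message $W$ is uniform on $\Wc$, and the input at time $i$ is
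$X_i=\phi_i(W,Z^{i-1})$. Given $W$ and all earlier variables, the triple
$(S_i,Y_i,Z_i)$ has the pmf
\begin{equation}\label{eq:kernel}
P_S(s)\,P_{YZ|XS}(y,z|X_i,s).
\end{equation}
With $\hat W=g(S^n,Y^n)$ and $\hat S^n=h(X^n,Z^n)$, the error probability,
distortion, and cost of the code are
\begin{equation*}
P_e:=\Pr(\hat W\ne W),\qquad
\Delta:=\frac1n\sum_{i=1}^n\E[d(S_i,\hat S_i)],\qquad
\Gamma:=\frac1n\sum_{i=1}^n\E[b(X_i)].
\end{equation*}

\begin{definition}\label{def:ach}
A triple $(\R,\D,\B)$ is \emph{achievable} if some sequence of $(2^{n\R},n)$
codes has $P_e\to0$, $\limsup\Delta\le\D$, and $\limsup\Gamma\le\B$ as
$n\to\infty$. The \emph{capacity-distortion-cost tradeoff} $\C(\D,\B)$ is
the supremum of the rates $\R$ for which $(\R,\D,\B)$ is achievable.
\end{definition}

As in \cite{KCK}, the ``largest rate'' of \cite{AKWC} is understood as a
supremum. Section~\ref{sec:ex} shows that it need not be attained.

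Let $V_i:=(S_i,Y_i)$ be the observation of the receiver. We write
$P_{SZ|X}$, $P_{VZ|X}$, $P_{Z|X}$, and $K:=P_{V|X}$ for the corresponding
marginals of \eqref{eq:kernel}. Whenever $w$ and $z^n$ appear in a formula,
$x_i$ stands for $\phi_i(w,z^{i-1})$. Since $x_i$ does not depend on $s^n$
or $y^n$, multiplying the conditional pmfs \eqref{eq:kernel} and
marginalizing gives
\begin{subequations}\label{eq:joint}
\begin{align}
\Pr(W=w,S^n=s^n,Z^n=z^n)&=\frac1M\prod_{i=1}^nP_{SZ|X}(s_i,z_i|x_i),
\label{eq:jointS}\\
\Pr(W=w,V^n=v^n,Z^n=z^n)&=\frac1M\prod_{i=1}^nP_{VZ|X}(v_i,z_i|x_i).
\label{eq:jointV}
\end{align}
\end{subequations}
The \emph{average input pmf} of the code is
\begin{equation}\label{eq:Pbar}
\Pb(x):=\frac1n\sum_{i=1}^n\Pr(X_i=x).
\end{equation}

To describe the best estimator, define
\begin{equation}\label{eq:c}
\rho(x,z,\hat s):=\sum_sP_{SZ|X}(s,z|x)\,d(s,\hat s),\qquad
c(x):=\sum_z\min_{\hat s\in\hat\Sc}\rho(x,z,\hat s),
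\end{equation}
and let $\hat s^*(x,z)$ attain the minimum. Thus $\hat s^*$ is the Bayes
estimator of $S$ from $(X,Z)$, and
$c(x)=\E[d(S,\hat s^*(X,Z))\mid X=x]$ is the estimation cost of \cite{AKWC}.

\begin{lemma}\label{lem:est}
Every code satisfies $\Gamma=\ip{\Pb}{b}$ and $\Delta\ge\ip{\Pb}{c}$. The
second relation is an equality if $\hat S_i=\hat s^*(X_i,Z_i)$ for all $i$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:est}.
\end{IEEEproof}

\subsection{Capacity-Distortion-Cost Tradeoff}

\begin{definition}\label{def:I}
For a pmf $P$ on $\Xc$, let $Q(v):=\sum_xP(x)K(v|x)$ and
\begin{equation}\label{eq:I}
\Ic(P):=\sum_{x,v}P(x)K(v|x)\log\frac{K(v|x)}{Q(v)},\qquad
L:=\sum_{i=1}^n\log\frac{K(V_i|X_i)}{Q(V_i)},
\end{equation}
where terms with $P(x)K(v|x)=0$ are omitted from $\Ic(P)$. The set of
\emph{feasible} pmfs is
\begin{equation*}
\Pc(\D,\B):=\{P:\ip{P}{c}\le\D,\ \ip{P}{b}\le\B\}.
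\end{equation*}
\end{definition}

The factor $P_S(s)$ cancels in the ratio $K/Q$, so $\Ic(P)=I(X;Y\mid S)$ for
$(X,S,Y)\sim P\,P_S\,P_{Y|XS}$. The function $\Ic$ is continuous, because it
equals the entropy of $Q$ minus a linear function of $P$. The set
$\Pc(\D,\B)$ is compact. It is nonempty exactly when $\B\ge\min_xb(x)$ and
\begin{equation*}
\D\ge\D_{\min}(\B):=\min\{\ip{P}{c}:\ip{P}{b}\le\B\}.
\end{equation*}

\begin{lemma}\label{lem:rate}
Every code satisfies $(1-P_e)\log M\le n\,\Ic(\Pb)+1$.
\end{lemma}
\begin{IEEEproof}
Take $P=\Pb$ in Definition~\ref{def:I}. We have
$\Pr(X_i=x,V_i=v)=\Pr(X_i=x)K(v|x)$. If this is positive, then so are
$K(v|x)$ and $Q(v)$. Hence $L$ is almost surely finite, and by
\eqref{eq:Pbar},
\begin{equation}\label{eq:meanL}
\E[L]=n\,\Ic(\Pb).
\end{equation}
Write $P_{VZ|X}(v,z|x)=K(v|x)\Lambda(z|x,v)$, where $\Lambda(\cdot|x,v)$ is
a pmf, chosen arbitrarily if $K(v|x)=0$. Multiplying \eqref{eq:jointV} by
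$2^{-L}$ replaces each factor $K(v_i|x_i)$ by $Q(v_i)$. So for every $w$ and
$v^n$,
\begin{equation}\label{eq:change}
\E\big[2^{-L}\,\ind\{W=w,V^n=v^n\}\big]
\overset{(a)}{\le}\frac{Q^n(v^n)}{M}\sum_{z^n}\prod_{i=1}^n\Lambda(z_i|x_i,v_i)
\overset{(b)}{=}\frac{Q^n(v^n)}{M}.
\end{equation}
In $(a)$ we added nonnegative terms for the outcomes of probability zero.
For $(b)$, sum over $z_n$, then over $z_{n-1}$, and so on. Each sum is $1$
because $x_1,\ldots,x_i$ depend only on $(w,z^{i-1})$.

Let $A:=\ind\{\hat W=W\}$. Summing \eqref{eq:change} over the pairs with
$w=g(v^n)$ gives $\E[A\,2^{-L}]\le1/M$, and summing over all pairs gives
$\E[2^{-L}]\le1$. Since $M^A\le MA+1$,
\begin{equation*}
\E\big[2^{A\log M-L}\big]\le2.
\end{equation*}
Jensen's inequality yields $\E[A]\log M-\E[L]\le1$. By \eqref{eq:meanL},
this is the claim.
\end{IEEEproof}

The main result follows.

\begin{theorem}[{\cite[Theorem~1]{AKWC}}]\label{thm:main}
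In the finite-alphabet model above, for all $\B\ge\min_xb(x)$ and
$\D\ge\D_{\min}(\B)$,
\begin{equation}\label{eq:main}
\C(\D,\B)=\max_{P_X\in\Pc(\D,\B)}I(X;Y\mid S).
\end{equation}
For all other $(\D,\B)$, no rate is achievable.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:main}.
\end{IEEEproof}

In the converse, a limit point of the average input pmfs of the codes is
itself a feasible pmf. In the direct part, the average input pmfs converge
to the maximizer in \eqref{eq:main}. Neither direction changes $\D$ or $\B$,
which is why we never need to know how \eqref{eq:main} depends on them.

\begin{remark}\label{rem:csi}
Suppose that the pairs $(S_i,S_{R,i})$ are i.i.d.\ with pmf $P_{SS_R}$ on a
finite set, that the channel is $P_{YZ|XSS_R}$, and that the receiver sees
$S_R^n$ in place of $S^n$. Put $V_i:=(S_{R,i},Y_i)$, and take the marginals
of $P_{SS_R}P_{YZ|XSS_R}$ in place of those of \eqref{eq:kernel}. The proofs
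use only \eqref{eq:joint} and the conditional pmfs of $(S_i,Z_i)$ and of
$V_i$ given $X_i$, so they apply unchanged. Hence \eqref{eq:main} holds with
$I(X;Y\mid S_R)$, which is \cite[Remark~1]{AKWC}.
\end{remark}

\subsection{Example: A Binary Channel with a Multiplicative State}
\label{sec:ex}
Following \cite{KCK,AKWC}, let $Y=Z=SX$, with binary $X$ and Bernoulli-$q$
state, $0<q<1$. Use the Hamming distortion and $b\equiv0$, and put
$m:=\min\{q,1-q\}$. Then $c(0)=m$, $c(1)=0$, and
$\Ic(P)=qH_{\mathrm b}(P(0))$, where $H_{\mathrm b}$ is the binary entropy
function. Lemma~\ref{lem:est} gives $\Pb(0)\le\Delta/m$. By
Lemma~\ref{lem:rate}, every code with $\Delta\le m/2$ therefore satisfies
\begin{equation*}
(1-P_e)\log M\le nq\,H_{\mathrm b}(\Delta/m)+1.
\end{equation*}
Theorem~\ref{thm:main} gives the matching value
$\C(\D,0)=qH_{\mathrm b}(\min\{\D/m,1/2\})$ for $\D\ge0$.

This channel also shows why Definition~\ref{def:ach} takes a supremum. For
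$q=1/2$ and $\D\ge1/4$, the tradeoff is $1/2$. Consider any code with
$M\ge2^{n/2}$. Given a state sequence with at most $n/2-1$ ones, $Y^n$ takes
at most $M/2$ values, so decoding fails with probability at least $1/2$. The
probability of such a state sequence tends to $1/2$. Thus
$\liminf P_e\ge1/4$, and the rate $1/2$ itself is not achievable.

\section{Conclusion}\label{sec:concl}
For finite memoryless channels with one receiver, the average input
distribution of a code determines its cost, determines its best distortion,
and bounds its rate. Random coding can steer this distribution to any
target. These facts prove the capacity-distortion-cost theorem with
elementary probability alone. We have not treated continuous alphabets,
where the compactness step needs a replacement, or the broadcast results of
\cite{AKWC}.

\appendices

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
The identity for $\Gamma$ is immediate from \eqref{eq:Pbar}. For the
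distortion, fix $i$. The pair $(w,z^n)$ determines all the inputs, and hence
also the estimate $\hat s_i$. Multiplying \eqref{eq:jointS} by
$d(s_i,\hat s_i)$ and summing over $s^n$ first gives
\begin{equation*}
\E[d(S_i,\hat S_i)]
=\sum_{w,z^n}\Big[\frac1M\prod_{j\ne i}P_{Z|X}(z_j|x_j)\Big]\,
\rho(x_i,z_i,\hat s_i).
\end{equation*}
The bracket is nonnegative and does not involve the estimator. So every term
is minimized by $\hat s_i=\hat s^*(x_i,z_i)$. For this choice the left side
equals $\E[c(X_i)]$, because $(S_i,Z_i)$ has pmf $P_{SZ|X}(\cdot,\cdot|x)$
given $X_i=x$. Averaging over $i$ proves the lemma.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Converse}
Let a sequence of codes achieve $(\R,\D,\B)$. The pmfs on $\Xc$ form a
compact set, so along a subsequence $\Pb$ converges to a pmf $P$.
Lemmas~\ref{lem:est} and~\ref{lem:rate}, together with $\log M\ge n\R$, give
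\begin{equation*}
\ip{\Pb}{c}\le\Delta,\qquad \ip{\Pb}{b}=\Gamma,\qquad
(1-P_e)\R\le\Ic(\Pb)+\frac1n.
\end{equation*}
Taking limits along the subsequence shows that $P\in\Pc(\D,\B)$ and
$\R\le\Ic(P)$. This proves ``$\le$'' in \eqref{eq:main}. It also shows that
no rate is achievable when $\Pc(\D,\B)$ is empty.

\subsubsection{Achievability}
Let $P$ attain the maximum in \eqref{eq:main}, and define $Q$ and $L$ from
this $P$ as in Definition~\ref{def:I}. Fix a rate with $0<\R<\Ic(P)$, or
$\R=0$, and let $M=\lceil2^{n\R}\rceil$.

\paragraph{Codebook generation}
Draw the $nM$ entries of the codewords $X^n(1),\ldots,X^n(M)$ independently
according to $P$.

\paragraph{Encoding, decoding, and estimation}
The transmitter sends $X^n(W)$ and sets $\hat S_i=\hat s^*(X_i,Z_i)$. The
receiver outputs the smallest $w$ that maximizes $K^n(V^n|X^n(w))$.

\paragraph{Analysis}
Regard $P_e$ and $\Pb$ as functions of the random codebook. Condition on the
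message $w$, its codeword $x^n$, and the observation $v^n$. The other
codewords still have pmf $P^n$, so
\begin{equation*}
\sum_{w'\ne w}K^n(v^n|X^n(w'))
\end{equation*}
has conditional mean $(M-1)Q^n(v^n)$. An error requires this sum to be at
least $K^n(v^n|x^n)$. By Markov's inequality, the conditional error
probability is at most $(M-1)2^{-L}$, and therefore
\begin{equation}\label{eq:Pe}
\E[P_e]\le\E\big[\min\{1,(M-1)2^{-L}\}\big].
\end{equation}
The right side is zero if $\R=0$. Otherwise, note that $M-1<2^{n\R}$ and
that $L$ is a sum of $n$ i.i.d.\ bounded terms of mean $\Ic(P)>\R$. By the
weak law of large numbers, $(M-1)2^{-L}\to0$ in probability. In both cases
the right side of \eqref{eq:Pe} tends to zero.

Next, $nM\Pb(x)$ is the number of codebook entries equal to $x$. It is
binomial with parameters $nM$ and $P(x)$, so
\begin{equation}\label{eq:var}
\E\big[\|\Pb-P\|^2\big]=\sum_x\frac{P(x)(1-P(x))}{nM}\le\frac1{nM}.
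\end{equation}
By \eqref{eq:Pe} and \eqref{eq:var}, the mean of $P_e+\|\Pb-P\|^2$ tends to
zero. For each $n$, fix a codebook for which this sum is at most its mean.
These deterministic codes have $P_e\to0$ and $\Pb\to P$, and
Lemma~\ref{lem:est} gives
\begin{equation*}
\Delta=\ip{\Pb}{c}\to\ip{P}{c}\le\D,\qquad
\Gamma=\ip{\Pb}{b}\to\ip{P}{b}\le\B.
\end{equation*}
Thus $(\R,\D,\B)$ is achievable. The supremum of the rates considered is
$\Ic(P)$, which proves ``$\ge$'' in \eqref{eq:main}.

\end{document}
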